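\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\pf}{\noindent--\textit{Proof}--\\}
\newcommand{\eop}{\hfill\textit{Q.E.D.}\medskip}

\title{A Short Derivation of the Second-Order Risk of Discretization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous distribution can be discretized with fixed intervals, or with moving intervals whose endpoints are order statistics. Sheena (2017) expanded the $f$-divergence risk of both methods to order $n^{-2}$ and deduced that moving intervals are asymptotically better. We give a short proof of these results. The long calculation of joint moments of order statistics is replaced by one integration by parts against a beta density. The resulting recurrence gives the coefficients and also bounds the expected remainder. The proof covers every smooth $f$-divergence with finite risk and every choice of ranks allowed in the original theorem. It shows that the original formula needs one more term when the ranks are far from their nominal values.
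\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 60F99; Secondary 62F12

\section{Introduction}
Cutting the real line at $p\geq1$ points turns a continuous distribution function $F$, the ``mother distribution'', into a multinomial distribution with $p+1$ cells. Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from $F$. In the ``fixed interval method'', the cut points are prescribed and the cell probabilities are estimated. In the ``moving interval method'', the cell probabilities are prescribed and the cut points are estimated.

Each method leads to a constant probability vector $m=(m_0,\ldots,m_p)$ with positive entries and a random probability vector $\hat m$. Its risk is the expected $f$-divergence
\[
ED\triangleq E\Bigl[\sum_{i=0}^p m_i\,f\Bigl(\frac{\hat m_i}{m_i}\Bigr)\Bigr].
\]
Here $f$ is smooth and convex on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=1$, so that $f\geq0$. We write
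\[
f(0)\triangleq\lim_{x\downarrow0}f(x),\qquad M\triangleq\sum_{i=0}^p m_i^{-1}.
\]
The $\alpha$-divergence is given by the function $f_\alpha$ with $f_\alpha''(x)=x^{(\alpha-3)/2}$, for which
\begin{equation}\label{alpha}
f_\alpha^{(3)}(1)=(\alpha-3)/2,\qquad f_\alpha^{(4)}(1)=(\alpha-3)(\alpha-5)/4.
\end{equation}
The symmetrized $\alpha$-divergence is given by $(f_\alpha+f_{-\alpha})/2$.

The expansions of the two risks and their comparison are Theorems 1--3 of Sheena \cite{Sheena}, whose numbering we keep. Almost all the work there goes into Theorem 2, on moving intervals. Its proof expands ten raw moments and then nine centered moments of a pair of order statistics, and recombines them. We know of no other proof. (The sequel \cite{Sheena2} quotes the result, and extends the moving interval expansion to several dimensions at order $n^{-1}$.)

Our proof needs no joint moments. The risk is a sum over cells, the probability of a single moving cell has a beta distribution, and its moments about $m_i$ obey a three-term recurrence. These tools are known. For the beta distribution of spacings, see David and Nagaraja \cite{DN}. The integration by parts is the classical way to find the moments of a Pearson density, and is also the Stein identity of the beta distribution (see D\"obler \cite{Dobler}, Goldstein and Reinert \cite{GR}). The recurrence for moments about the mean is Theorem 3 of Skorski \cite{Skorski}. The reduction to moments by Taylor's formula is as in \cite{Sheena}. Bounding its remainder by a higher moment is customary for positive linear operators (for expansions of beta operators, see Abel, Gupta and Mohapatra \cite{AGM}).

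Our statements differ from those of \cite{Sheena} in two unavoidable respects. First, we exclude those $f$ for which the risk is infinite for every $n$. Second, Theorem \ref{th:moving} has a cubic term which is absent from \cite{Sheena}. This term is negligible for the usual choices of ranks, but not for all choices allowed by the original hypothesis.

Section \ref{sec:main} proves the two expansions and the comparison. The Appendix contains the bound on the Taylor remainder and shows that the conditions on $f$ are necessary.

\section{Main Result}\label{sec:main}
We treat fixed intervals in Section \ref{sec:fixed} and moving intervals in Section \ref{sec:moving}, and compare them in Section \ref{sec:comp}. Throughout, $p$, $m$ and $f$ are fixed and $n\to\infty$. Both expansions start from the following form of Taylor's formula, which is proved in the Appendix.

\begin{prop}\label{pr:taylor}
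Suppose that for each $i$,
\begin{equation}\label{cond}
E[(\hat m_i-m_i)^{10}]=O(n^{-5}),\qquad E[f(\hat m_i/m_i)^2]=O(1).
\end{equation}
Then, with $S_j\triangleq\sum_{i=0}^p m_i^{1-j}E[(\hat m_i-m_i)^j]$,
\begin{equation}\label{taylor}
ED=\frac12S_2+\frac{f^{(3)}(1)}{6}S_3+\frac{f^{(4)}(1)}{24}S_4+O(n^{-5/2}).
\end{equation}
\end{prop}

\subsection{Fixed Intervals}\label{sec:fixed}
Let $m_i$ be the probability of the $i$th prescribed interval and $\hat m_i$ the proportion of the sample in it. Denote the risk by $ED_I$. Apart from the remainder, this case is handled as in \cite{Sheena}.

\begin{theo}\label{th:fixed}
If $f(0)<\infty$, then
\[
ED_I=\frac{p}{2n}+\frac{A_I}{24n^2}+o(n^{-2}),
\]
where
\[
A_I\triangleq4f^{(3)}(1)(M-3p-1)+3f^{(4)}(1)(M-2p-1).
\]
\end{theo}
\pf
The difference $\hat m_i-m_i$ is the mean of $n$ independent centered Bernoulli variables with variance $v_i\triangleq m_i(1-m_i)$. When a power of it is expanded, a product has zero expectation if some variable occurs in it exactly once. Hence its moments of orders $2,3,4,10$ are
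\[
\frac{v_i}{n},\qquad\frac{v_i(1-2m_i)}{n^2},\qquad\frac{3v_i^2}{n^2}+O(n^{-3}),\qquad O(n^{-5}).
\]
Since $f$ is bounded on $[0,1/m_i]$, \eqref{cond} holds. Now use \eqref{taylor} with $S_2=p/n$, $S_3=(M-3p-1)/n^2$ and $S_4=3(M-2p-1)/n^2+O(n^{-3})$.
\eop

Substituting \eqref{alpha}, we obtain the case of the $\alpha$-divergence.

\begin{coro}
For $f=f_\alpha$ with $\alpha>-1$,
\[
ED_I=\frac{p}{2n}+\frac{\alpha-3}{96n^2}\bigl\{(3\alpha-7)(M-1)-6(\alpha-1)p\bigr\}+o(n^{-2}).
\]
\end{coro}

Two comments concern the case $f(0)=\infty$.
\begin{enumerate}
\item An empty cell has positive probability, so $ED_I=\infty$ for every $n$.
\item The expansion still has a meaning if
\begin{equation}\label{growth}
f(x)=O(x^{-K})\quad(x\downarrow0)\quad\text{for some positive integer }K,
\end{equation}
which is true of every $f_\alpha$. Namely, Theorem \ref{th:fixed} then holds once $f(0)$ is replaced by any finite nonnegative number (see the Appendix).
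\end{enumerate}

\subsection{Moving Intervals}\label{sec:moving}
Fix $0=\lambda_0<\lambda_1<\cdots<\lambda_{p+1}=1$ and cut the line at the order statistics $X_{(n_1)},\ldots,X_{(n_p)}$, where the ranks $n_i\in\{1,\ldots,n\}$ depend on $n$. Put $U_{(l)}\triangleq F(X_{(l)})$, with the conventions $U_{(0)}=0$, $U_{(n+1)}=1$, $n_0=0$, $n_{p+1}=n+1$. The nominal and actual probabilities of the $i$th cell are
\[
m_i\triangleq\lambda_{i+1}-\lambda_i,\qquad\hat m_i\triangleq U_{(n_{i+1})}-U_{(n_i)}.
\]
Denote the risk by $ED_P$, and let
\[
r_i\triangleq n_i-n\lambda_i,\qquad d_i\triangleq r_{i+1}-r_i.
\]
Thus $r_0=0$, $r_{p+1}=1$ and $\sum_{i=0}^pd_i=1$.

The hypothesis in \cite{Sheena} is $r_i/n=o(n_i^{-1/2})$ for $1\leq i\leq p$. It forces $n_i/n\to\lambda_i$, so it is the same as $r_i=o(n^{1/2})$. We only consider $n$ large enough that $n_1<\cdots<n_p$.

\begin{theo}\label{th:moving}
If $r_i=o(n^{1/2})$ for each $i$ and $f$ satisfies \eqref{growth}, then
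\begin{equation}\label{EDP}
ED_P=\frac{p}{2n}+\frac{A_P}{24n^2}+\frac{f^{(3)}(1)}{6n^3}\sum_{i=0}^p\frac{d_i^3}{m_i^2}+o(n^{-2}),
\end{equation}
where
\begin{align*}
A_P\triangleq{}&-24-36p+12\sum_{i=0}^p\frac{d_i(d_i+1)}{m_i}\\
&+4f^{(3)}(1)\Bigl\{-5-9p+\sum_{i=0}^p\frac{3d_i+2}{m_i}\Bigr\}+3f^{(4)}(1)(M-2p-1).
\end{align*}
\end{theo}
\pf
Fix a cell and drop the index $i$ from $m_i$, $\hat m_i$, $d_i$. Let
\[
k\triangleq n_{i+1}-n_i=nm+d,\qquad v\triangleq m(1-m),\qquad\mu_j\triangleq E[(\hat m-m)^j].
\]
The $F(X_l)$ are i.i.d.\ uniform, so the $n+1$ gaps $U_{(l+1)}-U_{(l)}$ are jointly uniform on the simplex, hence exchangeable. Being a sum of $k$ gaps, $\hat m$ is distributed as $U_{(k)}$, whose density is proportional to $x^{k-1}(1-x)^{n-k}$.

Write $y=x-m$. Since $1\leq k\leq n$, the function $x^k(1-x)^{n+1-k}y^j$ vanishes at $x=0$ and $x=1$. Its derivative
\[
x^{k-1}(1-x)^{n-k}\Bigl[\bigl\{d-m-(n+1)y\bigr\}y^j+j\bigl\{v+(1-2m)y-y^2\bigr\}y^{j-1}\Bigr]
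\]
therefore integrates to zero. (The two braces equal $k-(n+1)x$ and $x(1-x)$.) This says that for $j\geq0$,
\begin{equation}\label{rec}
(n+j+1)\mu_{j+1}=c_j\mu_j+jv\mu_{j-1},\qquad c_j\triangleq d+j-(2j+1)m,
\end{equation}
where $\mu_0=1$ and the last term is absent for $j=0$.

As $c_j=o(n^{1/2})$, induction on \eqref{rec} gives $\mu_j=O(n^{-j/2})$ for each $j$. By \eqref{growth}, $f(x/m)\leq Cx^{-K}$ on $(0,1]$ for some constant $C$, and for large $n$ the beta integral gives
\[
E[\hat m^{-2K}]=\prod_{l=1}^{2K}\frac{n+1-l}{k-l}\longrightarrow m^{-2K}.
\]
So both conditions in \eqref{cond} hold.

Now take $j=0,1,2,3$ in \eqref{rec}. Using $c_0c_1=o(n)$, $c_0c_1c_2=d^3+o(n)$ and $c_3\mu_3=o(n^{-1})$, we get $\mu_1=c_0/(n+1)$ and
\begin{align*}
\mu_2&=\frac{c_1\mu_1+v}{n+2}=\frac vn+\frac{c_0c_1-2v}{n^2}+o(n^{-2}),\\
\mu_3&=\frac{c_2\mu_2+2v\mu_1}{n+3}=\frac{v(c_2+2c_0)}{n^2}+\frac{d^3}{n^3}+o(n^{-2}),\\
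\mu_4&=\frac{c_3\mu_3+3v\mu_2}{n+4}=\frac{3v^2}{n^2}+o(n^{-2}).
\end{align*}
Up to $o(n^{-2})$, the contributions of this cell to $S_2,S_3,S_4$ are therefore
\begin{align*}
\frac{\mu_2}{m}&:\quad\frac{1-m}{n}+\frac1{n^2}\Bigl\{\frac{d(d+1)}{m}-4d-3+5m\Bigr\},\\
\frac{\mu_3}{m^2}&:\quad\frac1{n^2}\Bigl\{\frac{3d+2}{m}-3d-9+7m\Bigr\}+\frac{d^3}{n^3m^2},\\
\frac{\mu_4}{m^3}&:\quad\frac3{n^2}\Bigl\{\frac1m-2+m\Bigr\}.
\end{align*}
Sum over the $p+1$ cells. Since $\sum m_i=\sum d_i=1$, the terms after the fraction in the three braces add up to $-2-3p$, $-5-9p$ and $-1-2p$ respectively. Then \eqref{taylor} becomes \eqref{EDP}.
\eop

Again \eqref{alpha} gives the case of the $\alpha$-divergence.

\begin{coro}
Let $r_i=o(n^{1/2})$ for each $i$. For $f=f_\alpha$ with any real $\alpha$,
\begin{align*}
ED_P={}&\frac p{2n}+\frac1{96n^2}\Bigl[\sum_{i=0}^p\frac{48d_i^2+24(\alpha-1)d_i+3\alpha^2-8\alpha-3}{m_i}\\
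&\hspace{25mm}-(3+6p)\alpha^2-(16+24p)\alpha-18p-21\Bigr]\\
&+\frac{\alpha-3}{12n^3}\sum_{i=0}^p\frac{d_i^3}{m_i^2}+o(n^{-2}).
\end{align*}
For the symmetrized $\alpha$-divergence, delete the terms linear in $\alpha$.
\end{coro}

The relation to Theorem 2 of \cite{Sheena} is as follows.
\begin{enumerate}
\item Condition \eqref{growth} costs no generality. If it fails, then $ED_P=\infty$ for every $n$ (see the Appendix).
\item The formula in \cite{Sheena} is \eqref{EDP} without the cubic term. It is therefore true exactly when $f^{(3)}(1)\sum_i d_i^3m_i^{-2}=o(n)$. This includes all ranks with $r_i=o(n^{1/3})$, and in particular every way of rounding $n\lambda_i$.
\item The cubic term cannot be dropped in general. For $p=1$, $\lambda_1=1/3$ and $n_1=\lfloor n/3+n^{2/5}\rfloor$, it equals $\{\frac98f^{(3)}(1)+o(1)\}n^{-9/5}$. This is not $o(n^{-2})$ for any $\alpha$-divergence with $\alpha\neq3$.
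\end{enumerate}

\subsection{Comparison of two methods}\label{sec:comp}
For the moving intervals, take $\lambda_i=i/q$ with $q\triangleq p+1$, and round at random as in \cite{Sheena}. That is, with $\theta_i$ the fractional part of $n\lambda_i$, let $n_i-\lfloor n\lambda_i\rfloor$ $(1\leq i\leq p)$ be Bernoulli variables with means $\theta_i$, independent of one another and of the sample. Let $ED_P^*$ be the resulting risk. The fixed intervals are arbitrary, and in this subsection $M$ refers to their probabilities.

\begin{theo}\label{th:comp}
For the symmetrized $\alpha$-divergence,
\begin{equation}\label{gap}
ED_I-ED_P^*=\frac1{32n^2}\Bigl[(\alpha^2+7)(M-q^2)+8q\sum_{i=1}^p(1-2\theta_i)^2\Bigr]+o(n^{-2}),
\end{equation}
and the bracket is nonnegative. Thus $ED_I\geq ED_P^*$ up to order $n^{-2}$.
\end{theo}

For $|\alpha|\geq1$, \eqref{gap} is understood with a finite value of $f(0)$, as in Section \ref{sec:fixed}. Without that convention $ED_I=\infty$, and the inequality is trivial.
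\medskip

\pf
Each of the $2^p$ rounding patterns has $|r_i|\leq1$. So we may average \eqref{EDP} over these patterns, and its cubic term is $O(n^{-3})$. By \eqref{alpha}, $f^{(3)}(1)=-3/2$ and $f^{(4)}(1)=(\alpha^2+15)/4$. Every moving cell has nominal probability $1/q$, so with $Q\triangleq\sum_{i=0}^pd_i^2$,
\begin{align*}
A_I&=6+18p-6M+3f^{(4)}(1)(M-2p-1),\\
A_P&=6+18p+12qQ-6q-12q^2+3f^{(4)}(1)(q^2-2p-1).
\end{align*}
Hence
\[
A_I-A_P=\tfrac34(\alpha^2+7)(M-q^2)+6q(p+2-2Q).
\]
The variables $r_1,\ldots,r_p$ are independent with mean zero and variances $\theta_i(1-\theta_i)$, while $r_0=0$ and $r_{p+1}=1$. Therefore
\[
E[Q]=1+2\sum_{i=1}^p\theta_i(1-\theta_i),\qquad p+2-2E[Q]=\sum_{i=1}^p(1-2\theta_i)^2,
\]
which proves \eqref{gap}. Finally, $M\geq q^2$ by the Cauchy--Schwarz inequality.
\eop

\section{Appendix}
--\textit{Proof of Proposition \ref{pr:taylor}}--\\
Let $T$ be the Taylor polynomial of $f$ of order four at $1$. There is a constant $C$ with
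\[
|f(x)-T(x)|\leq C|x-1|^5\{1+f(x)\}\qquad(x\geq0).
\]
For $|x-1|\leq1/2$, this follows from Taylor's theorem. For $|x-1|>1/2$, use $|f-T|\leq f+|T|$ and $|x-1|^j\leq32|x-1|^5$ $(0\leq j\leq4)$.

Put $x=\hat m_i/m_i$. By \eqref{cond} and the Cauchy--Schwarz inequality, the right-hand side has expectation $O(n^{-5/2})$. Multiplying by $m_i$ and summing over $i$ gives \eqref{taylor}.
\eop

\noindent--\textit{Proof of Comment 2 in Section \ref{sec:fixed}}--\\
The preceding proof uses only that $f$ is nonnegative and is smooth on $[1/2,3/2]$, so it allows any finite nonnegative value of $f(0)$. It remains to check the second condition in \eqref{cond}. A nonzero $\hat m_i$ is at least $1/n$, so \eqref{growth} gives $f(\hat m_i/m_i)\leq Cn^K$ for every sample. Moreover, $f(\hat m_i/m_i)$ is bounded by a constant outside the event $\{\hat m_i<m_i/2\}$, whose probability is at most $e^{-nm_i^2/2}$ by Hoeffding's inequality.
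\eop

\noindent--\textit{Proof of Comment 1 in Section \ref{sec:moving}}--\\
Suppose that $ED_P<\infty$ for some $n$, and let $0<x\leq1$. With probability $(m_0x)^n$, all the $F(X_l)$ are at most $m_0x$, and then $\hat m_0/m_0\leq x$. Since $f$ is nonnegative, and nonincreasing on $(0,1]$,
\[
ED_P\geq m_0(m_0x)^nf(x).
\]
Thus \eqref{growth} holds with $K=n$.
\eop

\end{document}
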